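\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\title{Uniqueness of the codifference decomposition \\
of linear fractional stable motions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The linear fractional stable motion (LFSM) is a heavy-tailed counterpart of the fractional Brownian motion. To forecast it, Garcin, Sawaya, and Valade replace a vector of observations by a triangular combination of independent stable variables with the same codifference matrix. Their main theorem states that, under sign and monotonicity conditions, there is at most one such decomposition and that it solves an explicit system. Their proof has one argument for each of the three regimes of serial dependence. We prove the full theorem by a single argument, with no derivative and no linear algebra: two distinct decompositions would force the stability parameter $\alpha$ to exceed 1, and would then contradict the strict convexity of $|z|^{\alpha}$. The argument also shows that, when $\alpha>1$, a positive diagonal is the only condition needed.
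\end{abstract}

\section{Introduction}

The fractional Brownian motion~\cite{MvN} is Gaussian, so its prediction from finitely many observations is governed by a covariance matrix. The Cholesky factor of this matrix turns the observations into independent innovations, and it is unique once its diagonal is required to be positive~\cite{GVL}. The linear fractional stable motion (LFSM) is obtained by driving the same kind of moving average with an $\alpha$-stable noise~\cite[Section 7.4]{SamTaq}. For $\alpha<2$, it has no covariance matrix to factorize.

Two substitutes are commonly considered. The first is the covariation, which leads to linear prediction equations but requires $\alpha>1$~\cite{KSS}. The second is the codifference, which is available for every $\alpha\in(0,2]$~\cite{SamTaq,WCGS}. It leads to nonlinear equations, for which uniqueness cannot be taken for granted. The survey~\cite{SSR}, reporting a result of Hagel, describes a system of codifference-based prediction equations whose solution is not unique.

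Garcin, Sawaya, and Valade~\cite{GSV} use the codifference in another way, by building an analogue of the Cholesky factor. Their forecast rests on their Theorem~1, which gives the uniqueness of this factor and the equations it satisfies. The only proof we know of is theirs~\cite[Appendix B]{GSV}. It is elementary, but it branches. Two families of equations are written and recombined into a triangular system. For a Hurst exponent $H=1/\alpha$, this system is reduced to a linear one, which is inverted. For $H>1/\alpha$, and again for $H<1/\alpha$, an auxiliary function is differentiated on an interval specific to the regime and the sign of its derivative is determined.

In this article, we replace these three arguments by one. All the equations come from a single identity. At the first coefficient where two solutions differ, this identity reduces to an equality between four powers. That equality forces $\alpha>1$, and it is then ruled out by convexity. We keep from~\cite{GSV} the system itself and the idea of reading it in lexicographical order, as one does for the Cholesky factor. The convexity inequality is also classical, being the two-point case of Karamata's inequality~\cite{Karamata}, and we include its one-line proof. Our contribution is the observation that this inequality settles all the regimes at once, together with the weakening of the hypotheses that follows.

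A related question arises in metric geometry, where one studies configurations of points through their mutual distances. Kilbane~\cite[Lemma 3.3]{Kilbane} shows that, in $\ell_p$ with $1<p<\infty$, the map giving the $p$-th powers of these distances has a differential of full rank at certain triangular configurations. That result is infinitesimal, whereas the uniqueness considered here is global, and we do not use it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:decompo} states the theorem, weakens its hypotheses, and draws the consequence for the forecast. Section~\ref{sec:conclusion} contains closing remarks, and the appendices contain the proofs.

\section{Setting: preliminaries on the codifference and the LFSM}\label{sec:prelim}

Throughout, $\alpha\in(0,2]$ and $H\in(0,1)$. We need only two standard formulas for scale parameters, equations~\eqref{eq:sum} and~\eqref{eq:incr} below.

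\subsection{Stable variables and their codifference}

A variable $Y$ is symmetric $\alpha$-stable ($S\alpha S$), with scale $\|Y\|_{\alpha}\geq 0$, if $\E[e^{\mathrm i\theta Y}]=\exp(-\|Y\|_{\alpha}^{\alpha}|\theta|^{\alpha})$ for all $\theta\in\mathbb R$. Variables are jointly $S\alpha S$ if all their linear combinations are $S\alpha S$. The codifference of two such variables is
$$\CD(Y,W)=\|Y\|_{\alpha}^{\alpha}+\|W\|_{\alpha}^{\alpha}-\|Y-W\|_{\alpha}^{\alpha}.$$
The codifference matrix of a vector $(Y_0,\dots,Y_{d-1})'$ is the symmetric matrix with entries $\CD(Y_{\ell},Y_i)$.

We write $\mathbf Z=(Z_0,\dots,Z_{d-1})'$ for a vector of independent $S\alpha S$ variables of scale~1. Multiplying their characteristic functions gives, for all real $c_0,\dots,c_{d-1}$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{j=0}^{d-1}c_jZ_j\Big\|_{\alpha}^{\alpha}=\sum_{j=0}^{d-1}|c_j|^{\alpha}.
\end{equation}

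\subsection{The LFSM and the scale of its increments}

Let $L_{\alpha}$ be a standard $S\alpha S$ L\'evy motion. For $g\in L^{\alpha}(\mathbb R)$, the integral $\int g\,dL_{\alpha}$ is linear in $g$ and is $S\alpha S$ with scale $(\int|g|^{\alpha})^{1/\alpha}$~\cite[Chapter 3]{SamTaq}. The LFSM is the process
$$X_u=\int_{\mathbb R}\left[(u-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\right]dL_{\alpha}(s),\qquad u\in\mathbb R,$$
where $z_+^{\gamma}$ means $z^{\gamma}$ if $z>0$ and 0 otherwise. In particular, $X_0=0$. Setting $K_{\alpha,H}=\|X_1\|_{\alpha}$, we have
\begin{equation}\label{eq:incr}
\|X_u-X_v\|_{\alpha}^{\alpha}=\int_{\mathbb R}\left|(u-s)_+^{H-1/\alpha}-(v-s)_+^{H-1/\alpha}\right|^{\alpha}ds=K_{\alpha,H}^{\alpha}|u-v|^{\alpha H},
\end{equation}
as one sees, for $u>v$, by substituting $s=v+(u-v)r$.

\section{Decomposition of the LFSM with codifference}\label{sec:decompo}

We first state the theorem with its original hypotheses. We then examine which of them the new proof uses, and what this implies for prediction.

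\subsection{The uniqueness theorem}

Fix $t\in\mathbb N$ and $d\geq 1$. Following~\cite{GSV}, a decomposition of $(X_t,\dots,X_{t+d-1})'$ is a real lower triangular matrix $\mathbf A=(a_{i,j})_{0\leq i,j\leq d-1}$ such that the vector $\mathbf A\mathbf Z$, with components
$$\mathcal TX_{t+i}=\sum_{j=0}^{i}a_{i,j}Z_j,$$
has the same codifference matrix as $(X_t,\dots,X_{t+d-1})'$. Since $t$ is fixed, we write $a_{i,j}$ for the coefficient called $a_{t,i,j}$ in~\cite{GSV}.

The conditions imposed there are that each column, read downwards from the diagonal, is positive and is strictly increasing, constant, or strictly decreasing according to whether $H$ is above, equal to, or below $1/\alpha$:
\begin{equation}\label{eq:cond}
a_{i,j}>0\quad(j\leq i),\qquad\sgn(a_{\ell,j}-a_{i,j})=\sgn(H-1/\alpha)\quad(j\leq i<\ell).
\end{equation}

\begin{thm}[Garcin, Sawaya, and Valade]\label{thm:main}
Let $\alpha\in(0,2]$, $H\in(0,1)$, $t\in\mathbb N$, and $d\geq 1$. At most one decomposition of $(X_t,\dots,X_{t+d-1})'$ satisfies conditions~\eqref{eq:cond}. When there is one, it is the only solution satisfying~\eqref{eq:cond} of the $d(d+1)/2$ equations
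\begin{align*}
(\mathcal E_{i,i})&& |a_{i,i}|^{\alpha}&=K_{\alpha,H}^{\alpha}|t+i|^{\alpha H}-\sum_{j=0}^{i-1}|a_{i,j}|^{\alpha},\\
(\mathcal E_{\ell,i})&& f_i(a_{\ell,i})&=K_{\alpha,H}^{\alpha}\left(|t+\ell|^{\alpha H}-|\ell-i|^{\alpha H}\right)-\sum_{j=0}^{i-1}\left(|a_{\ell,j}|^{\alpha}-|a_{\ell,j}-a_{i,j}|^{\alpha}\right),
\end{align*}
where $0\leq i\leq d-1$ in the first line, $0\leq i<\ell\leq d-1$ in the second, and $f_i(z)=|z|^{\alpha}-|z-a_{i,i}|^{\alpha}$.
\end{thm}

Appendix~\ref{sec:proof_main} proves Theorem~\ref{thm:main} directly from equations~\eqref{eq:sum} and~\eqref{eq:incr}.

\subsection{Role of the hypotheses}

The uniqueness argument never looks at the values of the codifferences, so it is not specific to the LFSM. It also uses only a small part of conditions~\eqref{eq:cond}. Proposition~\ref{pro:general} records what it actually gives.

\begin{pro}\label{pro:general}
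Let $\mathbf A$ and $\mathbf B$ be real lower triangular $d\times d$ matrices with positive diagonals, such that $\mathbf A\mathbf Z$ and $\mathbf B\mathbf Z$ have the same codifference matrix.
\begin{enumerate}
\item[(i)] If $\alpha>1$, then $\mathbf A=\mathbf B$.
\item[(ii)] If $\alpha\leq 1$, and if $0\leq a_{\ell,i}\leq a_{i,i}$ and $0\leq b_{\ell,i}\leq b_{i,i}$ for all $\ell>i$, then $\mathbf A=\mathbf B$.
\end{enumerate}
For every $\alpha\leq 1$, statement (ii) becomes false without the upper bounds, already for $d=2$.
\end{pro}

Proposition~\ref{pro:general} is proved in Appendix~\ref{sec:proof_general}. It is a by-product and plays no part in the proof of Theorem~\ref{thm:main}. Its last assertion concerns general codifference matrices, and we make no such claim for those of the LFSM.

\subsection{From uniqueness to the forecast}

Take $t=1$, $d\geq 2$, and an invertible decomposition $\mathbf A$. The predictor of~\cite{GSV} is
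$$\widehat{\mathcal TX}_d=\sum_{j=0}^{d-2}a_{d-1,j}Z_j,$$
where $Z_0,\dots,Z_{d-2}$ are recovered by equating $\mathcal TX_1,\dots,\mathcal TX_{d-1}$ with the observations. As shown in~\cite[Theorem 2]{GSV}, it is the only combination of these variables that minimizes the scale of the error, since equation~\eqref{eq:sum} gives
$$\Big\|\mathcal TX_d-\sum_{j=0}^{d-2}c_jZ_j\Big\|_{\alpha}^{\alpha}=|a_{d-1,d-1}|^{\alpha}+\sum_{j=0}^{d-2}|a_{d-1,j}-c_j|^{\alpha}.$$

Changing the sign of a column of $\mathbf A$ preserves the codifference matrix. It also preserves the forecast, because the corresponding recovered variable changes sign too. One can therefore always make the diagonal positive. By Proposition~\ref{pro:general}, when $\alpha>1$, all invertible decompositions give the same forecast, whether or not they satisfy~\eqref{eq:cond}. This range includes the estimates of $\alpha$ reported in~\cite{GSV} for volatility series.

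\section{Conclusion}\label{sec:conclusion}

The uniqueness of the codifference decomposition does not require treating persistent, independent, and antipersistent increments separately. Two decompositions could only start to differ at a coefficient which, in one of them, exceeds the diagonal coefficient of its column. The hypotheses allow this only for $\alpha>1$, where strict convexity prevents any difference. Like the original theorem, our results do not address the existence of the decomposition, which is explored numerically in~\cite{GSV}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\begin{proof}
Knowing a codifference matrix amounts to knowing the numbers
$$\CD(Y_{\ell},Y_i)-\tfrac12\CD(Y_i,Y_i)=\|Y_{\ell}\|_{\alpha}^{\alpha}-\|Y_{\ell}-Y_i\|_{\alpha}^{\alpha},\qquad i\leq\ell,$$
since those with $\ell=i$ give its diagonal. By equations~\eqref{eq:sum} and~\eqref{eq:incr}, a lower triangular $\mathbf A$ is thus a decomposition if and only if, for all $i\leq\ell$,
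\begin{equation}\label{eq:system}
\sum_{j=0}^{i}\left(|a_{\ell,j}|^{\alpha}-|a_{\ell,j}-a_{i,j}|^{\alpha}\right)=K_{\alpha,H}^{\alpha}\left(|t+\ell|^{\alpha H}-|\ell-i|^{\alpha H}\right).
\end{equation}
The terms $j>i$ are absent because $a_{i,j}=0$ there. Isolating the term $j=i$ gives $(\mathcal E_{\ell,i})$, including when $\ell=i$.

Suppose that $\mathbf A\neq\mathbf B$ both satisfy~\eqref{eq:cond} and~\eqref{eq:system}. Let $(\ell,i)$ be the first position, in lexicographical order, where they differ, say $x=a_{\ell,i}<y=b_{\ell,i}$. The terms $j<i$ of~\eqref{eq:system} involve only earlier positions, so the term $j=i$ has the same value for $\mathbf A$ and $\mathbf B$. For $\ell=i$, this would read $x^{\alpha}=y^{\alpha}$, which is false. Hence $\ell>i$, the matrices share the coefficient $p=a_{i,i}=b_{i,i}>0$, and
\begin{equation}\label{eq:four}
|x|^{\alpha}+|y-p|^{\alpha}=|y|^{\alpha}+|x-p|^{\alpha}.
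\end{equation}
Since $0<x<y$, this gives $|y-p|>|x-p|$, and so $y>p$. By~\eqref{eq:cond}, we get $\alpha>1/H>1$, so that $z\mapsto|z|^{\alpha}$ is strictly convex on $\mathbb R$. With $\lambda=p/(y-x+p)\in(0,1)$, we have
$$x=\lambda y+(1-\lambda)(x-p),\qquad y-p=(1-\lambda)y+\lambda(x-p).$$
Adding the two strict convexity inequalities yields $|x|^{\alpha}+|y-p|^{\alpha}<|y|^{\alpha}+|x-p|^{\alpha}$, which contradicts~\eqref{eq:four}.
\end{proof}

\section{Proof of Proposition~\ref{pro:general}}\label{sec:proof_general}

\begin{proof}
The left-hand side of~\eqref{eq:system} depends only on the codifference matrix of $\mathbf A\mathbf Z$, so it is the same for $\mathbf A$ and $\mathbf B$. If $\mathbf A\neq\mathbf B$, the positivity of the diagonals is enough to reach equation~\eqref{eq:four} as above, with $x<y$ and $p>0$. In case (i), the convexity step, which does not use the signs of $x$ and $y$, gives a contradiction. In case (ii), $0\leq x<y$ and~\eqref{eq:four} give $y>p$, which is excluded.

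For the last assertion, let $\alpha\leq 1$ and $f(z)=|z|^{\alpha}-|z-1|^{\alpha}$. Since $f(1/2)=0<f(2)=2^{\alpha}-1\leq 1=f(1)$, there is $x\in(1/2,1]$ with $f(x)=f(2)$. For $z\in\{x,2\}$, set
$$\mathbf A_z=\begin{pmatrix}1&0\\ z&(3-z^{\alpha})^{1/\alpha}\end{pmatrix}.$$
These two matrices are distinct, and their coefficients on and below the diagonal are positive. By~\eqref{eq:sum}, the codifference matrix of $\mathbf A_z\mathbf Z$ has diagonal $(2,6)$ and off-diagonal entry $1+f(z)$, so it is the same for both.
\end{proof}

\end{document}
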